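\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{Remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}_D}
\newcommand{\Op}{O_{\prec}}
\newcommand{\ft}{\mathrm{ft}}
\DeclareMathOperator{\diag}{diag}

\title{A Sharp Lower Bound for Verifying the Stability Condition of a Discrete Hawkes Model with Diffuse Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrete Hawkes process is stable when the positive mass \(R_+\) of its signed kernel is below one, and Brisley, Ross and Paulin enforce this condition on their fitted kernels. We ask how many observations are needed to verify it for the kernel that generated the data. We study their negative-binomial softplus model with known link and dispersion, an unknown periodic baseline, and a diffuse kernel on \(D\) lags, on which no smoothness is imposed. As \(D\to\infty\), with the series length \(T\) between \(D^2/(\log D)^2\) and any fixed power of \(D\), the minimax absolute error for \(R_+\) is asymptotic to \(\beta_*\sigma D/(2\sqrt{T\log D})\). Here \(\beta_*=0.2801\ldots\) is Bernstein's constant and \(\sigma\) is an explicit function of the seasonal mean profile. Separating any two fixed positive levels of \(R_+\), however far apart, takes of order \(D^2/\log D\) observations. For separating \(R_+\le1-\delta\) from \(R_+\ge1\), the leading constant is asymptotic to \((\beta_*\sigma/\delta)^2\) as \(\delta\to0\). The proofs work directly with the dependent counts, without a reduction to a Gaussian experiment.
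\end{abstract}

\section{Introduction}

Hawkes processes \citep{hawkes} describe event streams in which each event changes the rate of later ones. When counts are recorded in time bins, this feedback is given by a kernel \(f(1),\dots,f(D)\) over lags, with positive entries for excitation and negative entries for inhibition. A basic question about such a model is whether the feedback is weak enough for the process to be stable.

The usual sufficient condition is \(R_+:=\sum_d\max\{f(d),0\}<1\). It appears in continuous time in \citet{cgmt} and for Poisson counts in \citet{cmm}. \citet{brp} extend it to the negative-binomial softplus model underlying their Gaussian Process Discrete Hawkes Process (GP-DHP). They fit \(D=100\) lags subject to \(R_+\le1-10^{-4}\), and the constraint binds on four of their five series. The condition is not necessary, but exact criteria can be out of reach: \citet{bk} show that stationarity of multivariate signed Hawkes processes is undecidable. All these results treat the kernel as given. In particular, the guarantee of \citet{brp} concerns the fitted kernel. Extending it to the observed system requires inference on the true \(R_+\).

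For nonnegative kernels \(R_+\) is the branching ratio, a linear functional, whose minimax theory under long memory is developed by \citet{hm}. With inhibition it has a kink in every coordinate. The closest earlier work is then on \(L_1\) norms under independent Gaussian noise, by \citet{lns} and \citet{cl}. \citet{cl} found the exact risk for uniformly bounded means, in terms of Bernstein's constant. For unbounded means, which is the analogue of our setting, they found the rate, with upper and lower constants that do not match. A count series adds a further difficulty, because the regressors are past responses and their law depends on the unknown kernel.

In this paper we determine the minimax risk for \(R_+\), with its constant, over a class of diffuse kernels with periodic baselines. We deduce that verifying the stability condition on this class takes of order \(D^2/\log D\) observations. We borrow the use of two product priors, their duality with best approximation, and the unbiased estimation of an approximant from \citet{lns} and \citet{cl}. Band-limited kernels and high-frequency perturbations of a heavy-tailed density come from deconvolution \citep{fan,bt}. Two further arguments handle the dependence. The lower bound moves the likelihood into the complex plane, two coordinates at a time, and needs only a bound on the rows of its Hessian. The upper bound runs a backward heat flow along the score martingale.

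Section~\ref{sec:back} recalls the process and Bernstein's constant, Section~\ref{sec:model} defines the parameter space, and Section~\ref{sec:inf} gives the estimator and states the results. Section~\ref{sec:conc} concludes. The proofs occupy Appendices~\ref{app:approx}--\ref{app:upper}.

\section{Background}\label{sec:back}

\subsection{Discrete Hawkes Process}

Put \(N(t)=0\) for \(t\le0\). Given the past, \(N(t)\) is negative binomial with mean \(\lambda_t\) and variance \(v(\lambda_t)\), where \(v(\lambda)=\lambda+\lambda^2/\kappa\) and
\[
\lambda_t=h(\ell_t),\qquad
\ell_t=b(t)+\sum_{d=1}^Df(d)N(t-d),\qquad
h(x)=s\log(1+e^{x/s})+\epsilon .
\]
We observe \(N(1),\dots,N(T)\). The constants \(s>0\), \(\epsilon>0\) and \(\kappa\in(0,\infty]\) are fixed and known, with \(\kappa=\infty\) meaning Poisson counts. The baseline \(b\) is unknown and has a fixed known period \(P\ge1\). We write \(x_+=\max\{x,0\}\) and use \(*\) for convolution.

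\subsection{Bernstein's Constant}

Let \(E_n\) be the error of best uniform approximation of \(|x|\) on \([-1,1]\) by polynomials of degree \(n\). Bernstein proved that \(nE_n\) converges to a constant \(\beta_*\), and that
\begin{equation}\label{eq:bern}
\beta_*=\inf\Bigl\{\sup_{x\in\R}\bigl||x|-H(x)\bigr|:\ H\text{ entire of exponential type at most }1\Bigr\};
\end{equation}
see \citet{lub}. Its value is \(0.280169\ldots\) \citep{vc}. We use only~\eqref{eq:bern}. Fourier transforms are written \(K^{\ft}(u)=\int e^{-iux}K(x)\,dx\).

\section{The Statistical Model}\label{sec:model}

\paragraph{Diffuse kernels.}
For a finitely supported sequence \(u\), let \(\|u\|_*=\max_{|z|=1}|\sum_du_dz^d|\). This is the norm of convolution by \(u\) on \(\ell^2\), and \(\|u\|_2\le\|u\|_*\le\|u\|_1\). Fix \(\rho\in(0,1)\) and define
\[
\cF=\bigl\{f\in\R^D:\ \|f\|_2\le D^{-1/2}\log D,\ \ \|f\|_*\le\rho\bigr\}.
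\]
For large \(D\) the class contains \(f(d)=\varphi(d/D)/D\) for any given continuous \(\varphi\) with \(\int_0^1|\varphi|<\rho\), together with rough corrections to it. Irregular signs make \(\|f\|_*\) small, so the class contains kernels on both sides of \(R_+=1\). Always \(R_+\le\|f\|_1\le\log D\).

\paragraph{Seasonal profile.}
For \(f\in\cF\), the map \(m\mapsto h(b+f*m)\) is a Euclidean contraction on \(P\)-periodic sequences. We call its fixed point \(m\) the profile. Since \(b=h^{-1}(m)-f*m\), we may parameterize by \((m,f)\):
\begin{equation}\label{eq:centered}
\ell_t=h^{-1}(m_t)+\sum_{d=1}^Df(d)\{N(t-d)-m_{t-d}\}.
\end{equation}
We assume \(m\in I^P\) for a fixed compact interval \(I\subset(\epsilon,\infty)\).

\paragraph{Information per lag.}
Set \(g_t=h'\{h^{-1}(m_t)\}=1-e^{-(m_t-\epsilon)/s}\), \(v_t=v(m_t)\) and \(w_t=g_t^2/v_t\), and define
\[
J_d=\frac1P\sum_{t=1}^Pw_tv_{t-d},\qquad
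\sigma=\frac1P\sum_{d=1}^PJ_d^{-1/2},\qquad
r=\frac{\beta_*\sigma}{2}\,\frac{D}{\sqrt{T\log D}} .
\]
For a constant baseline \(\sigma=1/g_1\ge1\), whatever the dispersion. Limits are taken as \(D\to\infty\). Unless stated otherwise, for some fixed \(p>2\),
\begin{equation}\label{eq:range}
D^2/(\log D)^2\le T\le D^p .
\end{equation}

\section{Inference}\label{sec:inf}

\subsection{The Estimator}\label{sec:est}

Fix a tuning constant \(\zeta\in(0,1/10)\). Let \(t_0=\lceil D(\log D)^2\rceil\) and \(\cT=\{t_0+1,\dots,T\}\).

\paragraph{Pilot fit.}
Let \(\widehat m_i\) be the mean count over \(t\in\cT\) with \(t\equiv i\pmod P\), projected onto \(I\). Define \(\widehat g_t,\widehat v_t,\widehat J_d\) from \(\widehat m\). Let \(\tilde h_t\) be the \(C^1\) function that equals \(h\) within distance \(\tau=D^{\zeta-1/2}\) of \(h^{-1}(\widehat m_t)\) and is affine on either side. With \(\mathbf i_t\in\R^P\) the indicator of \(t\bmod P\), solve
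\begin{equation}\label{eq:pilot}
\sum_{t\in\cT}\frac{\widehat g_t}{\widehat v_t}\Bigl[N(t)-\tilde h_t\bigl\{\widehat b(t)+(\widehat f*N)(t)\bigr\}\Bigr]\bigl(\mathbf i_t,N(t-1),\dots,N(t-D)\bigr)=0
\end{equation}
for a \(P\)-periodic \(\widehat b\) and \(\widehat f\in\R^D\). If the design has full rank, this is the gradient equation of a strongly convex function and has a unique solution. Otherwise put \(\widehat f=0\).

\paragraph{Bias correction.}
Take the kernel \(K\) of Lemma~\ref{lem:approx}(c), with accuracy \(\eta=\zeta\). With \(W_0^2=(1-7\zeta)\log D\), define
\[
K_V^{\ft}(u)=K^{\ft}(u/W_0)\,e^{Vu^2/2},\qquad
\Phi(x,V)=\int(x-y)_+K_V(y)\,dy .
\]
Thus \(\Phi(\cdot,0)\) approximates the positive part, and \(\Phi(\cdot,V)\) compensates for Gaussian noise of variance \(V\). The estimator \(\widehat R\) is the projection onto \([0,\log D]\) of
\[
\widetilde R=\sum_{d=1}^D(\widehat J_dT)^{-1/2}\,\Phi\bigl\{(\widehat J_dT)^{1/2}\widehat f(d),\,1\bigr\}.
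\]

\subsection{Minimax Risk}

\begin{Theorem}[exact risk]\label{thm:risk}
Assume~\eqref{eq:range} and fix \(\eta\in(0,1)\).
\begin{enumerate}
\item[(i)] (Lower bound.) Fix \(m\in I^P\). For all large \(D\), every estimator \(R'\), even one that knows \(m\), satisfies
\[
\sup_{f\in\cF}\E_{m,f}|R'-R_+|\ge(1-\eta)\,r .
\]
If \(r\to0\), the supremum may be restricted to kernels with \(\|f\|_1\le1/2\).
\item[(ii)] (Attainment.) If \(\zeta\) is small enough, then for all large \(D\) and all \((m,f)\in I^P\times\cF\),
\[
\E_{m,f}|\widehat R-R_+|\le(1+\eta)\,r,\qquad
{\Pr}_{m,f}\{|\widehat R-R_+|>(1+\eta)\,r\}\le1/D .
\]
\end{enumerate}
\end{Theorem}

By the last clause of (i), knowing that the true kernel obeys the GP-DHP constraint does not reduce the asymptotic risk when \(r\to0\).

\subsection{Verifying the Stability Condition}

Fix \(m\), and consider testing \(R_+\le R_0\) against \(R_+\ge R_1\) within \(\cF\). The \emph{testing risk} is the infimum over tests of the sum of the two worst-case error probabilities. A test that ignores the data achieves one.

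\begin{Theorem}[required series length]\label{thm:test}
Let \(T=T_D\) be arbitrary.
\begin{enumerate}
\item[(i)] (Any gap.) For all fixed \(0<R_0<R_1<\infty\) there are \(0<c_0<c_1<\infty\) such that the testing risk tends to one if \(T\le c_0D^2/\log D\), and to zero if \(T\ge c_1D^2/\log D\).
\item[(ii)] (Small margins.) For every \(\eta\in(0,1)\) there is \(\delta_0>0\) such that, for fixed \(\delta\in(0,\delta_0]\) and \((R_0,R_1)=(1-\delta,1)\), one can take
\[
c_0=(1-\eta)(\beta_*\sigma/\delta)^2,\qquad c_1=(1+\eta)(\beta_*\sigma/\delta)^2 .
\]
\end{enumerate}
\end{Theorem}

The processes that cause this difficulty are all stable, and their transfer functions can be estimated accurately.

\begin{Proposition}[stability of the class]\label{prop:stable}
For all large \(D\) and all \((m,f)\in I^P\times\cF\), the window \((N(t),\dots,N(t-D+1))\), observed at multiples of \(P\), is a positive recurrent Markov chain. Under~\eqref{eq:range}, \(\|\widehat f-f\|_*\le D^{-1/3}\) with probability at least \(1-1/D\).
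\end{Proposition}

\textbf{Interpretation.}
When \(T\) is a small multiple of \(D^2/\log D\), the transfer function is known uniformly to within \(D^{-1/3}\). Yet no test can tell \(R_+\le0.01\) from \(R_+\ge100\). The obstacle lies in the functional \(R_+\) itself.

To indicate scale, take \(D=100\) and \(\sigma=1\). Then \(r\approx0.37\) at \(T=314\) and \(r\approx0.056\) at \(T=13476\), the shortest and longest fitting periods in \citet{brp}. At their margin \(\delta=10^{-4}\), the expression \((\beta_*/\delta)^2D^2/\log D\) is about \(1.7\times10^{10}\). These figures evaluate asymptotic formulas and are not finite-sample bounds for those data sets.

\begin{Remark}[scope and sharpness]
The lower bounds pass to every larger model, including models with trends, covariates, unknown dispersion or arbitrary kernels. The matching upper bounds are proved only for the model of Section~\ref{sec:model}. The least favourable kernels are rough, so an assumption that the true kernel is smooth or sparse can exclude them.
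\end{Remark}

\section{Conclusion}\label{sec:conc}

The condition \(R_+<1\) can be imposed on a fit at any sample size. Verifying it with a fixed margin for a diffuse data-generating kernel takes of order \(D^2/\log D\) observations, and Theorem~\ref{thm:risk} gives the exact limit on worst-case accuracy for any prior, penalty or selection rule. The constant for kernels with a few large coefficients remains open, since their information matrix is no longer close to diagonal.

\appendix

\section{Band-Limited Approximation}\label{app:approx}

The spectrum of a function is the support of its Fourier transform. Let \(\mathcal Y\) be the space of real Schwartz functions with compact spectrum disjoint from \([-1,1]\). Its members integrate to zero.

\begin{Lemma}[extremal functions]\label{lem:approx}
For every \(\eta\in(0,1/4)\) there exist:
\begin{enumerate}
\item[(a)] an even \(\psi\in\mathcal Y\) with \(\int|\psi|=1\) and \(\int|x|\psi\ge\beta_*-\eta\);
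\item[(b)] an even \(\psi\in\mathcal Y\) with \(\int|\psi|=1\) and \(\int|x|\psi\ge(1-\eta)\int|x\psi|\);
\item[(c)] a real even Schwartz function \(K\) with spectrum in \([-1,1]\) and \(\|(\cdot)_+*K-(\cdot)_+\|_\infty\le(\beta_*+\eta)/2\).
\end{enumerate}
\end{Lemma}

\begin{proof}
Take a real even Schwartz function \(k_0\) with integral one and spectrum in \([-1,1]\). Then \(H_0=|\cdot|*k_0\) is entire of type at most one, and
\[
e(x):=|x|-H_0(x)=-2\int_{|x|}^\infty(y-|x|)k_0(y)\,dy
\]
is bounded and vanishes at infinity. Let \(\mathcal B\) be the space of bounded real functions with spectrum in \([-1,1]\). By~\eqref{eq:bern} and the Paley--Wiener--Schwartz theorem, the uniform distance from \(e\) to \(\mathcal B\) is \(\beta_*\).

(a) The annihilator of \(\mathcal Y\subset L^1\) is \(\mathcal B\). By the Hahn--Banach theorem, \(\psi\mapsto\int e\psi\) therefore has norm \(\beta_*\) on \(\mathcal Y\). Also \(\int H_0\psi=\int|x|(k_0*\psi)=0\), so \(\int e\psi=\int|x|\psi\). Take a near-maximizer, pass to its even part, and normalize.

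(b) Suppose no such function exists. Passing to even parts gives \(|\int|x|\psi|\le(1-\eta)\int|x\psi|\) on all of \(\mathcal Y\). The Hahn--Banach theorem gives \(u\) with \(\|u\|_\infty\le1-\eta\) such that \(|x|(1-u)\) annihilates \(\mathcal Y\). This function has spectrum in \([-1,1]\), so it agrees almost everywhere with a smooth function. But no smooth function lies between \(\eta|x|\) and \(2|x|\).

(c) Choose an even \(B\in\mathcal B\) with \(\|e-B\|_\infty\le\beta_*+\eta/2\). Choose an even Schwartz function \(k\) with spectrum in \([-1,1]\) and \(0\le k\le k(0)=1\). All derivatives of \(B\) are bounded, so \(B_a(x)=B(x)k(ax)\) is a Schwartz function, with spectrum in \([-1-a,1+a]\). As \(a\downarrow0\),
\[
\|e-B_a\|_\infty\le\|e\{1-k(a\,\cdot)\}\|_\infty+\|e-B\|_\infty\le\beta_*+\eta/2+o(1).
\]
The even kernel \(k_0+B_a''/2\) has integral one, and its convolution with \(|x|\) is \(H_0+B_a\). Dilating it by \(1+a\) puts its spectrum in \([-1,1]\) and multiplies the error by \(1+a\). Finally \(x_+=(x+|x|)/2\), and the kernel reproduces \(x\).
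\end{proof}

\section{Path Estimates}\label{app:path}

An event has \emph{overwhelming probability} if its complement has probability \(O(D^{-k})\) for every \(k\). Following \citet{eky}, we write \(A\prec B\) or \(A=\Op(B)\) if, for every \(\gamma>0\), \(|A|\le D^\gamma B\) with overwhelming probability. These statements are uniform over \((m,f)\in I^P\times\cF\), over~\eqref{eq:range} and over all indices, so they hold simultaneously for polynomially many indices. Note that \(D\prec\sqrt T\prec T/D\). Matrix norms are operator norms, and congruences are modulo \(P\).

By Bernstein's derivative inequality, the maximum modulus of a polynomial of degree \(n\) on the unit circle is at most twice its maximum over the \(8n\)-th roots of unity. Hence a \(\prec\) bound at each point of the circle gives the same bound for \(\|\cdot\|_*\).

Put \(Y_t=N(t)-m_t\). For \(t\ge1\) put \(\xi_t=N(t)-\lambda_t\), \(\Delta_t=\lambda_t-m_t\) and \(y_t=(f*Y)_t\). By~\eqref{eq:centered},
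\begin{equation}\label{eq:basic}
Y_t=\xi_t+\Delta_t,\qquad|\Delta_t|\le|y_t|,\qquad|\Delta_t-g_ty_t|\le Cy_t^2 .
\end{equation}

\begin{Lemma}[small feedback]\label{lem:feed}
We have \(Y_t,\xi_t\prec1\) for \(1\le t\le T\), and \(y_t\prec D^{-1/2}\) for \(t_0/2\le t\le T\). If \((a_t)\) is predictable and \(\sum_{t\le T}|a_t|^2\prec B^2\) for a deterministic \(B\), then
\begin{equation}\label{eq:mart}
\sum_{t\le T}a_t\xi_t\prec B,\qquad\sum_{t\le T}a_t\{\xi_t^2-v(\lambda_t)\}\prec B .
\end{equation}
\end{Lemma}

\begin{proof}
\emph{Step 1 (a deterministic bound).}
We use the small-gain argument of \citet{zames}. Write
\begin{equation}\label{eq:drive}
y_t=e_t+\sum_{d<t}f(d)\Delta_{t-d},\qquad
e_t=\sum_{d<t}f(d)\xi_{t-d}-\sum_{d\ge t}f(d)m_{t-d}.
\end{equation}
Let \(\mu_t=\max_{i\le t}|\sum_{d<i}f(d)\xi_{i-d}|\), so that \(|e_t|\le\mu_t+C\mathbf 1_{\{t\le D\}}\log D\). Fix \(c>0\) with \(\rho e^c<1\), and set \(\|x\|_{(t)}^2=\sum_{i=1}^te^{-2c(t-i)/D}x_i^2\).

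By the maximum principle, \(|\sum_df(d)z^d|\le\rho e^c\) on \(|z|=e^{c/D}\). Convolution by \(f\) therefore has norm at most \(\rho e^c\) for \(\|\cdot\|_{(t)}\), and \(\|y\|_{(t)}\le C\|e\|_{(t)}\). The Cauchy--Schwarz inequality in~\eqref{eq:drive} now gives
\begin{equation}\label{eq:ybound}
|y_t|\le|e_t|+C\|f\|_2\|e\|_{(t)}\le C\log D\,\bigl(\mu_t+e^{-ct/D}\log D\bigr).
\end{equation}

\emph{Step 2 (stopping).}
Let \(t_*\) be the first time that \(\lambda_t>(\log D)^3\). The event \(\{t<t_*\}\) is predictable, and on it the \(k\)-th conditional absolute moment of \(\xi_t\) is at most \(C_k(\log D)^{3k}\). For martingale differences \(Z_t\) and \(k\ge2\), the inequality of \citet{burk} states that
\[
\E\Bigl|\sum Z_t\Bigr|^k\le C_k\,\E\Bigl(\sum\E_{t-1}|Z_t|^2\Bigr)^{k/2}+C_k\sum\E|Z_t|^k .
\]
Stop also before \(\sum|a_t|^2\) exceeds \(D^\gamma B^2\), and apply Markov's inequality with large \(k\). This proves~\eqref{eq:mart} for sums restricted to \(t<t_*\).

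In particular \(\mu_{t_*\wedge T}\prec D^{-1/2}\). By~\eqref{eq:ybound}, \(\lambda_{t_*\wedge T}\le C(\log D)^2\) with overwhelming probability, which forces \(t_*>T\). The restriction can thus be removed, and the remaining claims follow from~\eqref{eq:ybound} and the moment bound.
\end{proof}

Define \(X=(Y_{t-d})_{t\in\cT,\,1\le d\le D}\), \(Q=T^{-1}X^\top\diag(w_t)X\) and \(J=\diag(J_1,\dots,J_D)\).

\begin{Lemma}[the lagged design]\label{lem:design}
\leavevmode
\begin{enumerate}
\item[(a)] For each interval \(B\subset[t_0/2,T]\) of at most \(2D\) integers, \(\|\xi\mathbf 1_B\|_*+\|Y\mathbf 1_B\|_*\prec\sqrt D\). Any \(D\) consecutive rows of \(X\) have norm \(\prec\sqrt D\), and \(\|X\|\prec\sqrt T\).
\item[(b)] \(\sum_{t\in\cT,\,t\equiv i}Y_{t-d}\prec T/D\) for all \(i\) and \(0\le d\le D\).
\item[(c)] \(\sup_{u\ne0}\|(Q-J)u\|_2/\|u\|_*\prec D^{-1/2}\). In particular, each row of \(Q-J\) has Euclidean norm \(\prec D^{-1/2}\).
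\item[(d)] With overwhelming probability, the least eigenvalue of \(Q\) exceeds a constant \(c>0\).
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Apply~\eqref{eq:mart} with \(a_t=z^t\mathbf 1_B(t)\), and note that \(\|\Delta\mathbf 1_B\|_1\prec\sqrt D\). A Toeplitz matrix built from a sequence \(x\) has norm at most \(\|x\|_*\). Summing squared norms over blocks of rows bounds \(\|X\|^2\).

(b) Let \(A_i\) be the sum for \(d=0\). The sum for general \(d\) is \(A_{i-d}+\Op(D)\). Summing~\eqref{eq:basic} over a residue class gives \(A_i=g_i\sum_df(d)A_{i-d}+\Op(T/D)\). The linear map on the right has norm at most \(\rho<1\) on \(\R^P\), so \(A_i\prec T/D\).

(c) Let \(\tilde Y=Y\mathbf 1_{\cT}\), \(\tilde X=(\tilde Y_{t-d})_{t\in\mathbb Z,\,1\le d\le D}\) and \(\tilde Q=T^{-1}\tilde X^\top\diag(w_t)\tilde X\). The two designs differ only in two blocks of \(D\) rows. By (a), \(\|Q-\tilde Q\|\prec D/T\) and \(\|\tilde X\|\prec\sqrt T\).

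For \(k\ge0\) we have \(T\tilde Q_{j,j+k}=c_j(k):=\sum_{t\in\cT}w_{t+j}Y_t\tilde Y_{t-k}\), which depends on \(j\) only modulo \(P\). For \(1\le k\le D\), split \(Y_t=\xi_t+\Delta_t\). The first part is \(\prec\sqrt T\) for each \(k\). The second, as a vector in \(k\), has norm at most \(C\|\tilde X\|\,\|\Delta\mathbf 1_{\cT}\|_2\prec T/\sqrt D\). Hence \(\sum_{k=1}^Dc_j(k)^2\prec T^2/D\). For \(k=0\), the identity
\begin{equation}\label{eq:square}
Y_t^2=\xi_t^2+\Op(D^{-1/2})=v_t+\{\xi_t^2-v(\lambda_t)\}+\Op(D^{-1/2})
\end{equation}
and~\eqref{eq:mart} give \(c_j(0)=TJ_j+\Op(T/\sqrt D)\).

The rows of the symmetric matrix \(\tilde Q-J\) in one residue class are therefore translates of a single sequence \(x\) with \(\|x\|_2\prec D^{-1/2}\). The bound \(\|x*u\|_2\le\|x\|_2\|u\|_*\), applied to each class, proves (c).

(d) For \(Z\in\{\xi,Y\}\), consider the matrix
\[
M^Z_{kj}=\mathbf 1_{\{j>k\}}\sum_{t\in\cT,\,t\equiv0}\xi_{t-k}Z_{t-j},\qquad 1\le k\le D,\quad 1\le j\le2D .
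\]
Change the range of summation so that \(t-k\), rather than \(t\), lies in \(\cT\). By~\eqref{eq:mart} each entry changes by \(\Op(\sqrt D)\), so the matrix changes by \(\Op(D^{3/2})\). The rows in one residue class are now rows of a Toeplitz matrix with symbol \(\sum_{t\in\cT,\,t\equiv-k}\xi_t\sum_{i=1}^{2D}Z_{t-i}z^i\). By (a) and~\eqref{eq:mart}, this symbol is \(\prec\sqrt{TD}\). Thus \(\|M^Z\|\prec\sqrt{TD}\prec T/\sqrt D\).

Let \(X_0,X_1,\Xi\) have entries \(Y_{t-d}\), \(Y_{t-D-d}\), \(\xi_{t-d}\), with rows indexed by \(t\in\cT\), \(t\equiv0\), and columns by \(1\le d\le D\). The bound just proved and~\eqref{eq:square} give
\[
\Xi^\top\Xi=(T/P)\diag(v_{-d})+\Op(T/\sqrt D),\qquad\|\Xi^\top X_1\|\prec T/\sqrt D .
\]
By~\eqref{eq:basic}, \(X_0=\Xi+X_0F_0+X_1F_1+E\). Here \((F_0)_{kd}=g_{-d}f(k-d)\) and \((F_1)_{kd}=g_{-d}f(D+k-d)\) have norm at most \(\rho\). The entries of \(E\) are \(\prec1/D\), so \(\|E\|\prec\sqrt{T/D}\). Consequently
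\[
\Xi^\top X_0(\mathrm{Id}-F_0)=(T/P)\diag(v_{-d})+\Op(T/\sqrt D).
\]
With overwhelming probability, the least singular value of \(\Xi^\top X_0\) is therefore at least \(cT\), while \(\|\Xi\|\le C\sqrt T\). Hence \(\|Xu\|_2\ge\|X_0u\|_2\ge(c/C)\sqrt T\|u\|_2\) for all \(u\). The weights \(w_t\) are bounded below, which proves (d).
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}

Fix \(\zeta\in(0,1/10)\) and an even \(\psi\in\mathcal Y\) with \(\int|\psi|=1\). Constants may depend on both. For a large integer \(n\), put
\[
W^2=(1+6\zeta)\log n,\qquad M=n^\zeta,\qquad\mathcal R=\{x+iy:|x|\le M,\ |y|\le W\}.
\]
Let \(q(x)=\frac32(1+|x|)^{-4}\), \(q_W(x)=Wq(Wx)\) and \(\psi_W(x)=W\psi(Wx)\). On \([-M,M]\) define
\[
\chi=(\psi_W-\iota q_W)/Z,\qquad\nu_\alpha=(|\psi_W|+\zeta q_W)/Z+\alpha\chi,\qquad-1\le\alpha\le1,
\]
where \(\iota\) and \(Z\) are chosen so that \(\int\chi=0\) and \(\int\nu_\alpha=1\). Then \(Z\to1+\zeta\), and \(\iota=O(n^{-k})\) for every \(k\). For large \(n\), the \(\nu_\alpha\) are even probability densities with \(cq_W\le\nu_\alpha\le Cq_W\) and \(|\chi|\le C\nu_\alpha\).

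\begin{Lemma}[indistinguishable mixtures]\label{lem:mix}
Let \(p_\theta\), \(\theta\in[-M,M]^n\), be positive probability mass functions. Draw \(\theta\sim\nu_\alpha^{\otimes n}\) and then \(N\sim p_\theta\). For \(j\ne k\), let \(L_{jk}(z,z')\) be \(\log p_\theta(N)\) with \(\theta_j,\theta_k\) replaced by \(z,z'\). Suppose that with probability \(1-o(n^{-2})\), uniformly in \(\alpha\), every \(L_{jk}\) extends holomorphically to a neighbourhood of \(\mathcal R^2\) and satisfies, on \(\mathcal R^2\),
\[
|\partial_z^2L_{jk}|\le1+\zeta,\qquad|\partial_z\partial_{z'}L_{jk}|\le a_{jk},\qquad\text{where }\ \max_j\sum_{k\ne j}a_{jk}^2\le n^{4\zeta-1}.
\]
The numbers \(a_{jk}\) may be random. Then the total variation distance between the laws of \(N\) for \(\alpha=1\) and \(\alpha=-1\) tends to zero.
\end{Lemma}

\begin{proof}
\emph{Step 1 (contour shift).}
For \(F\) holomorphic near \(\mathcal R\), let \(F^*(x)=\max_{|y|\le W}|F(x+iy)|\). We claim that
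\begin{equation}\label{eq:shift}
\Bigl|\int F\chi\Bigr|\le Ce^{-W^2}\int F^*\nu_\alpha .
\end{equation}
Split \(\psi=\psi^++\psi^-\) into positive and negative frequencies. Integration by parts in the Fourier integral gives \(|\psi^+(x+iy)|\le C_ke^{-y}(1+|x|)^{-k}\) for \(y\ge0\) and every \(k\).

Take \(x_0\in[M/2,M]\). In \(\int_{-M}^MF\psi_W^+\), replace \([-x_0,x_0]\) by the other three sides of the rectangle of height \(W\) above it. On the top side \(|\psi^+_W|\le Ce^{-W^2}q_W(x)\). On the vertical sides and on \(x_0\le|x|\le M\), a large \(k\) gives \(|\psi_W^+|\le n^{-3}q_W(x)\). After averaging over \(x_0\), these pieces contribute at most \(Cn^{-3}\int F^*q_W\). Treat \(\psi^-\) in the lower half-plane. Since \(|\iota|\le n^{-3}\le e^{-W^2}\), the claim follows.

Applying~\eqref{eq:shift} in each variable in turn gives the same bound for \(\chi\otimes\chi\) and \(\nu_\alpha\otimes\nu_\alpha\), with factor \(Ce^{-2W^2}\) and the maximum taken over both imaginary parts.

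\emph{Step 2 (interpolation).}
Define
\[
U_j=\frac{\int p_\theta(N)\chi(\theta_j)\,d\theta_j}{\int p_\theta(N)\nu_\alpha(\theta_j)\,d\theta_j},\qquad
U_{jk}=\frac{\iint p_\theta(N)\chi(\theta_j)\chi(\theta_k)\,d\theta_jd\theta_k}{\iint p_\theta(N)\nu_\alpha(\theta_j)\nu_\alpha(\theta_k)\,d\theta_jd\theta_k}.
\]
These variables are bounded by a constant, and \(\E_\alpha U_{jk}=0\) because \(\int\chi=0\). The marginal mass function \(\bar p_\alpha\) of \(N\) satisfies \(\partial_\alpha\bar p_\alpha=\int p_\theta\sum_jU_j\,d\nu_\alpha^{\otimes n}\). Hence
\begin{equation}\label{eq:interp}
\|\bar p_1-\bar p_{-1}\|_1\le\int_{-1}^1\E_\alpha\Bigl|\sum_jU_j\Bigr|\,d\alpha .
\end{equation}

\emph{Step 3 (one coordinate).}
Work on the event in the hypothesis. Write \(L=L_{jk}\), \(F_j(z)=e^{L(z,\theta_k)}\) and \(F_k(z')=e^{L(\theta_j,z')}\). The function \(L\) is real at real points, so the first-order term of its expansion in an imaginary direction is purely imaginary. Thus \(F_j^*(x)\le F_j(x)e^{(1+\zeta)W^2/2}\), and likewise for \(F_k\). By~\eqref{eq:shift},
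\[
|U_j|\le C\omega,\qquad\omega:=e^{-(1-\zeta)W^2/2}.
\]

\emph{Step 4 (two coordinates).}
Put \(H(z,z')=L(z,z')-L(z,\theta_k)-L(\theta_j,z')+L(\theta_j,\theta_k)\). Integrating the mixed derivative gives \(|H|\le9M^2a_{jk}\le9n^{4\zeta-1/2}=o(1)\) on \(\mathcal R^2\). Up to a factor that cancels in \(U_{jk}\),
\[
e^L=F_jF_k+F_jF_k(e^H-1).
\]
By Steps 1 and 3, the integral of the last term against \(\chi\otimes\chi\) has modulus at most \(C\omega^2M^2a_{jk}\int F_j\nu_\alpha\int F_k\nu_\alpha\). The denominator of \(U_{jk}\) is \(\{1+O(M^2a_{jk})\}\int F_j\nu_\alpha\int F_k\nu_\alpha\). Therefore
\[
|U_{jk}-U_jU_k|\le C\omega^2M^2a_{jk}.
\]

\emph{Step 5 (conclusion).}
The Cauchy--Schwarz inequality gives \(\sum_{k\ne j}a_{jk}\le n^{2\zeta}\). Using \(\E_\alpha U_{jk}=0\), and boundedness on the exceptional event, we obtain
\[
\E_\alpha\Bigl(\sum_jU_j\Bigr)^2\le Cn^{1+4\zeta}\omega^2+o(1)=Cn^{-\zeta+6\zeta^2}+o(1)\longrightarrow0
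\]
uniformly in \(\alpha\). Now apply~\eqref{eq:interp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}(i) and of the lower bounds in Theorem~\ref{thm:test}]
\leavevmode

\emph{Step 1 (random kernels).}
Assume~\eqref{eq:range} and fix \(m\). Let \(n'=\lfloor D/\log D\rfloor\) and \(n=D-n'\). Set \(f(d)=\theta_d/\sqrt{J_dT}\) for \(d\le n\), with \(\theta\sim\nu_\alpha^{\otimes n}\).

The last \(n'\) lags carry a deterministic kernel \(f^\circ\) with any prescribed positive mass \(R^\circ\in[0,1]\). To build it, take a sign sequence of length \(n'\) with \(\|\cdot\|_*\le\sqrt{n'}\log D\). Random signs have this property with high probability, by Hoeffding's inequality. Flip it if necessary so that at least half the signs are positive, and scale it. Then \(\|f^\circ\|_2^2\le4/n'\) and \(\|f^\circ\|_*\to0\).

The \(\theta_d\) are symmetric, bounded by \(n^\zeta\), and have variance \(O(W^{-2})\). By Hoeffding's inequality, \(\|\theta\|_*\prec n^{1/2+\zeta}\), and \(\|\theta\|_2^2\le Cn/W^2\) with overwhelming probability. With such probability, then, \(\|f\|_2^2\le C(\log D)/D\) and \(\|f\|_*=o(1)\), so \(f\in\cF\).

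By Chebyshev's inequality, \(\sum_{d\le n}|f(d)|\le Cr\) with probability tending to one. For \(\alpha=\pm1\) it also gives, in probability,
\begin{equation}\label{eq:Apm}
\frac{R_+-R^\circ}{r}\longrightarrow A_\pm:=\frac{\int|x|\,(|\psi|\pm\psi+\zeta q)}{\beta_*(1+\zeta)\sqrt{1+6\zeta}} .
\end{equation}
Choose \(\psi\) first and then \(\zeta\) small. Lemma~\ref{lem:approx}(a) makes \(A_+-A_-\) exceed any given number below \(2\). Alternatively, Lemma~\ref{lem:approx}(b) makes \(A_-/A_+\) arbitrarily small.

\emph{Step 2 (analyticity).}
Let \(\Lambda_t(x)\) be the log-probability of the count \(N(t)\) under mean \(h(x)\). On the strip \(|\operatorname{Im}z|<\min\{\pi s,\epsilon\}/2\), the link is holomorphic with \(|h'|\le1\), so \(\operatorname{Re}h\ge\epsilon/2\). Hence \(\Lambda_t\) extends to this strip, and \(\Lambda_t'=\{N(t)-h\}h'/v(h)\) is bounded there by \(C\{1+N(t)\}\). Cauchy's estimates give the same bound for \(\Lambda_t''\) and \(\Lambda_t'''\) on the strip of half the width.

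Since \(m\) is fixed, \eqref{eq:centered} shows that the Hessian of the log-likelihood in \(\theta\) is
\begin{equation}\label{eq:hess}
(J_jJ_k)^{-1/2}\,T^{-1}\sum_{t=1}^T\Lambda_t''(\ell_t)Y_{t-j}Y_{t-k}.
\end{equation}
Moving two coordinates within \(\mathcal R\) changes each \(\ell_t\) by \(\Op(M/\sqrt T)=\Op(D^{\zeta-1})\). The required extensions therefore exist, and each entry of~\eqref{eq:hess} changes by \(\Op(D^{\zeta-1})\).

\emph{Step 3 (the Hessian).}
The times \(t\le t_0\) contribute \(\Op(1/D)\) to each entry. For \(t\in\cT\),
\[
\Lambda_t''(\ell_t)=-\frac{h'(\ell_t)^2}{v(\lambda_t)}+\xi_t\Bigl(\frac{h'}{v\circ h}\Bigr)'(\ell_t).
\]
The coefficient of \(\xi_t\) is bounded and predictable, so by~\eqref{eq:mart} the second term also contributes \(\Op(1/D)\) to each entry. The first term is \(-w_t+\Op(D^{-1/2})\). By Lemma~\ref{lem:design}(a), it contributes the leading \(n\times n\) block of \(-J^{-1/2}QJ^{-1/2}\), plus a matrix of norm \(\prec D^{-1/2}\).

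By Lemma~\ref{lem:design}(c), each row of the Hessian thus differs from the corresponding row of \(-\mathrm{Id}\) by \(\Op(D^{-1/2})\) in Euclidean norm. Together with Step 2, this gives \(|\partial_z^2L_{jk}|\le1+o(1)\) and \(\sum_{k\ne j}a_{jk}^2\prec D^{2\zeta-1}\). By Lemma~\ref{lem:mix}, the two laws of the data have total variation distance \(o(1)\).

\emph{Step 4 (estimation).}
Take \(R^\circ=0\) and \(A_+-A_->2(1-\eta)\). Let \(A'\) be the projection of \(R'/r\) onto \([A_-,A_+]\). By Step 1, the worst-case risk over \(\cF\), divided by \(r\), is at least \(\E_{\pm1}|A'-A_\pm|-o(1)\) for both signs. By Step 3, these two expectations sum to at least \(A_+-A_--o(1)\). This proves the bound. If \(r\to0\), then \(\|f\|_1\le1/2\) with probability tending to one, which gives the last clause.

\emph{Step 5 (testing).}
The testing risk is nonincreasing in \(T\). We may therefore take \(T=\lfloor c_0D^2/\log D\rfloor\), which satisfies~\eqref{eq:range}. Then \(r\to r_0:=\beta_*\sigma/(2\sqrt{c_0})\). By~\eqref{eq:Apm} and Step 3, the testing risk tends to one whenever
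\[
R^\circ+A_-r_0<R_0\qquad\text{and}\qquad R^\circ+A_+r_0>R_1 .
\]
For (i), take \(R^\circ=0\) and \(A_-/A_+<R_0/R_1\), and choose \(c_0\) so that \(R_1/A_+<r_0<R_0/A_-\). For (ii), \(r_0=\delta/(2\sqrt{1-\eta})\). Take \(A_+-A_->2\sqrt{1-\eta}\) and \(R^\circ=1-\delta/2-(A_++A_-)r_0/2\). This lies in \([0,1]\) for all \(\delta\) below a threshold that depends only on \(\eta\).
\end{proof}

\section{Proof of the Upper Bounds}\label{app:upper}

Define the score vector by \(S_d=T^{-1/2}\sum_{t\in\cT}(g_t/v_t)\xi_tY_{t-d}\).

\begin{Lemma}[linearization]\label{lem:lin}
We have \(\widehat m_t-m_t\prec1/D\), \(\|J^{-1}S\|_*\prec\sqrt D\), and
\[
\bigl\|\sqrt T(\widehat f-f)-J^{-1}S\bigr\|_2\prec D^\zeta .
\]
\end{Lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:design}(b). Lemma~\ref{lem:design}(a) and~\eqref{eq:mart} give \(\|S\|_*\prec\sqrt D\). Multiplication by the periodic sequence \(J_d^{-1}\) acts on generating functions as a bounded combination of \(P\) rotations, which gives the second claim.

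The vectors \(x_t=(\mathbf i_t,Y_{t-1},\dots,Y_{t-D})\) are an invertible linear transformation of the regressors in~\eqref{eq:pilot}. By Lemma~\ref{lem:design}(b),
\[
T^{-1}\sum_{t\in\cT}w_tx_tx_t^\top=\diag(Q_0,Q)+\Op(D^{-1/2}),
\]
where \(Q_0\) is diagonal and bounded below. By Lemma~\ref{lem:design}(d), the design has full rank with overwhelming probability. Write the fitted predictor minus \(\ell_t\) as \(x_t^\top u\). The last \(D\) coordinates of \(u\) are \(\widehat f-f\).

With overwhelming probability, for all \(t\in\cT\), we have \(\tilde h_t(\ell_t)=\lambda_t\) and \(\tilde h_t'=g_t+O(\tau)\) on all of \(\R\). The mean value theorem turns~\eqref{eq:pilot} into
\[
\Bigl[T^{-1}\sum_{t\in\cT}\{w_t+O(\tau)\}x_tx_t^\top\Bigr]\sqrt T\,u=T^{-1/2}\sum_{t\in\cT}\frac{\widehat g_t}{\widehat v_t}\,\xi_tx_t .
\]
By Lemma~\ref{lem:design}(a), the matrix is \(\diag(Q_0,Q)+\Op(\tau)\). Over each residue class, \(\|T^{-1/2}\sum\xi_tx_t\|_2\prec\sqrt D\). So the right side has norm \(\prec\sqrt D\), and removing its hats changes it by \(\Op(D^{-1/2})\). Therefore \(\|\sqrt T(\widehat f-f)-Q^{-1}S\|_2\prec\tau\sqrt D=D^\zeta\). Finally,
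\[
Q^{-1}S-J^{-1}S=-Q^{-1}(Q-J)J^{-1}S
\]
has norm \(\prec1\), by Lemma~\ref{lem:design}(c),(d) and the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}(ii) and of the upper bounds in Theorem~\ref{thm:test}]
\leavevmode

\emph{Step 1 (the function \(\Phi\)).}
By construction,
\begin{equation}\label{eq:Phi}
\partial_V\Phi=-\tfrac12\partial_x^2\Phi,\qquad|\Phi(x,0)-x_+|\le(\beta_*+\zeta)/(2W_0).
\end{equation}
Let \(0\le V\le1+\zeta\). The transform \(K_V^{\ft}\) is supported in \([-W_0,W_0]\), where it and its first two derivatives are at most \(CW_0^2e^{(1+\zeta)W_0^2/2}\). Plancherel's theorem and Fourier inversion bound \(\int(1+|y|)|K_V|\) and \(\|K_V^{(k)}\|_\infty\), \(k\le2\), by the same quantity times a power of \(W_0\). Since \((1+\zeta)(1-7\zeta)<1-6\zeta\), for large \(D\) we have
\begin{equation}\label{eq:Omega}
|\Phi-x\partial_x\Phi|\le\Omega,\qquad|\partial_x^k\Phi|\le\Omega\quad(1\le k\le4),\qquad\Omega:=D^{1/2-3\zeta}.
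\end{equation}

\emph{Step 2 (reduction to martingales).}
Put \(\theta_d=\sqrt{J_dT}f(d)\), and let
\[
G_d(t)=(J_dT)^{-1/2}\sum_{t_0<i\le t}(g_i/v_i)\xi_iY_{i-d},
\]
with predictable quadratic variation \(V_d(t)\). Then \(G_d(T)=J_d^{-1/2}S_d\), and by Lemma~\ref{lem:design}(c),
\[
V_d(T)=Q_{dd}/J_d+\Op(D^{-1/2})=1+\Op(D^{-1/2}).
\]
We make three replacements in \(\sqrt T\widetilde R\), each controlled by~\eqref{eq:Omega}. Replacing \(\widehat J_d\) by \(J_d\) costs \(\Op(\Omega)\) in total, by the bound on \(\Phi-x\partial_x\Phi\). Replacing \(\sqrt{J_dT}\widehat f(d)\) by \(\theta_d+G_d(T)\) costs \(\Op(\Omega D^{1/2+\zeta})\), by Lemma~\ref{lem:lin}. Replacing the second argument \(1\) by \(V_d(T)\) costs \(\Op(\Omega\sqrt D)\). Thus
\begin{equation}\label{eq:reduce}
\sqrt T\widetilde R=\sum_dJ_d^{-1/2}\Phi\{\theta_d+G_d(T),V_d(T)\}+\Op(D^{1-2\zeta}).
\end{equation}

\emph{Step 3 (telescoping).}
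We argue as in Lindeberg's method. The one-step increments satisfy \(\nabla G_d\prec T^{-1/2}\) and \(\nabla V_d\prec T^{-1}\). By Taylor's formula and~\eqref{eq:Phi}, the increment of \(\Phi(\theta_d+G_d,V_d)\) at time \(t\) is
\[
\partial_x\Phi\cdot\nabla G_d+\tfrac12\partial_x^2\Phi\cdot\{(\nabla G_d)^2-\nabla V_d\}+\Op(\Omega T^{-3/2}),
\]
with derivatives evaluated at time \(t-1\). Multiply by \(J_d^{-1/2}\) and sum over \(t\) and \(d\). The remainders total \(\Op(D\Omega/\sqrt T)=\Op(\Omega)\). So do the second-order terms, by~\eqref{eq:mart}. The first-order terms total
\begin{equation}\label{eq:first}
T^{-1/2}\sum_{t\in\cT}\frac{g_t}{v_t}\xi_t\sum_d\pi_d(t)Y_{t-d},\qquad
\pi_d(t)=J_d^{-1}\partial_x\Phi\{\theta_d+G_d(t-1),V_d(t-1)\}.
\end{equation}

\emph{Step 4 (cancellation across lags).}
Divide \(\cT\) into \(O(T/D)\) blocks \(B\) of at most \(D\) consecutive times, and let \(t_B\) be the first time in \(B\). Within a block, \(G_d\) and \(V_d\) vary by \(\Op(\sqrt{D/T})\), so \(\pi_d(t)-\pi_d(t_B)\prec\Omega D^{-1/2}\). Also \(\|\pi(t_B)\|_2^2\prec D\Omega^2\). Lemma~\ref{lem:design}(a) gives
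\[
\sum_{t\in B}\Bigl\{\sum_d\pi_d(t)Y_{t-d}\Bigr\}^2\prec D\cdot D\Omega^2+D\,(D\cdot\Omega D^{-1/2})^2\prec D^2\Omega^2 .
\]
The total over all blocks is \(\prec TD\Omega^2\). The \(\pi_d(t)\) are predictable, so by~\eqref{eq:mart} the sum~\eqref{eq:first} is \(\prec\Omega\sqrt D=D^{1-3\zeta}\).

\emph{Step 5 (conclusion).}
Combining~\eqref{eq:reduce} with Steps 3 and 4,
\[
\sqrt T\widetilde R=\sum_dJ_d^{-1/2}\Phi(\theta_d,0)+\Op(D^{1-2\zeta}).
\]
We have \(\sqrt TR_+=\sum_dJ_d^{-1/2}(\theta_d)_+\) and \(\sum_dJ_d^{-1/2}=\sigma D+O(1)\). By~\eqref{eq:Phi}, with overwhelming probability,
\[
|\widehat R-R_+|\le|\widetilde R-R_+|\le\Bigl\{\frac{\beta_*+\zeta}{\beta_*\sqrt{1-7\zeta}}+o(1)\Bigr\}\,r .
\]
On the exceptional event the error is at most \(\log D\), while \(r\ge D^{-p}\). Taking \(\zeta\) small proves Theorem~\ref{thm:risk}(ii).

For Theorem~\ref{thm:test}, compute \(\widehat R\) from the first \(\lceil c_1D^2/\log D\rceil\) counts and compare it with \((R_0+R_1)/2\). Both error probabilities tend to zero whenever \(\beta_*\sigma/\sqrt{c_1}<R_1-R_0\). This covers (i) and (ii).
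\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
For any horizon \(n\), let \([x]^2=n^{-1}\sum_{t=1}^n\E x_t^2\). All second moments are finite, by induction on \(t\). Equation~\eqref{eq:drive} and the orthogonality of the \(\xi_t\) give
\[
[y]\le\|f\|_2[\xi]+\rho[y]+C\log D .
\]
Moreover \([\xi]\le C(1+[y])\), since \(\E\xi_t^2=\E v(\lambda_t)\). For large \(D\) we have \(C\|f\|_2<1-\rho\), so \([y]\) and \([N]\) are bounded in \(n\). The sampled window chain is time-homogeneous and irreducible on a countable space, and its time-averaged laws are tight. It is therefore positive recurrent.

Finally, Lemma~\ref{lem:lin} and \(\|u\|_*\le\sqrt D\|u\|_2\) give \(\|\widehat f-f\|_*\prec D^{1/2+\zeta}/\sqrt T\prec D^{\zeta-1/2}\). Since \(\zeta<1/10\), the second claim follows.
\end{proof}

\end{document}
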